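# Posterior rates for Dirichlet mixtures of analytic exponential power densities: upper bounds without tail conditions on the scale prior, and worst-case lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a Dirichlet location mixture of exponential power densities with even shape parameter $p$ and unknown scale. The data come from a mixture of the same form, whose mixing distribution has tails of order at most $\exp(-c|\theta|^q)$. We prove the Hellinger posterior rate $n^{-1/2}(\log n)^{1+(1/q-1/p)/2}$ for $q\le p$, and the rate $\log n/\sqrt{n\log\log n}$ for $q>p$ or compact support. The scale prior need only give polynomial mass to neighbourhoods of the true scale, and the base measure need only satisfy a lower bound matched to the tails of the mixing distribution.

For every even $p$ and every $q\le p$, the first rate is exact in the worst case over a sufficiently large tail class, provided the scale prior also gives polynomial mass around some sufficiently large value. For sub-Gaussian mixtures of normals, with a normal base measure and an inverse-gamma prior, the worst-case power of $\log n$ is therefore $1$, whereas the minimax power is $1/2$. For the normal kernel and a scale prior with density bounded below near the true scale, the second rate is also exact in the worst case. For $p\ge4$ and $q>p$ we prove only the upper bound.

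**AMS subject classifications:** Primary 62G07, 62G20.

**Keywords and phrases:** Bayesian density estimation, Dirichlet process, exponential power kernel, lower bound, posterior rate, small ball probability.

**Contents:** 1 Introduction. 2 Preliminaries. 3 Upper bounds. 4 Lower bounds (4.1 Analytic kernels and unbounded support; 4.2 Normal kernel and compact support). 5 Final remarks. Appendix: Auxiliary results. References.

## 1. Introduction

Convolving a kernel with a Dirichlet process, as in Lo [9], is a standard way to put a prior on densities. The normal kernel belongs to the family of *exponential power* (EP) densities
$$\psi_\sigma(x)=\frac1{c_p\sigma}\exp\{-|x/\sigma|^p/p\},\qquad c_p=2p^{1/p}\Gamma(1+1/p),$$
which are analytic when $p$ is an even integer. The scale $\sigma$ is rarely known, so it receives a prior $G$ of its own. When the sampling density is a mixture of an analytic EP kernel, the known posterior rates have the form $n^{-1/2}(\log n)^\kappa$. This article is about the value of $\kappa$ and the features of the prior on which it depends.

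For normal mixtures with the scale confined to a compact interval, Ghosal and van der Vaart [5] obtained $\kappa=3/2$ when the mixing distribution is sub-Gaussian. Walker, Lijoi and Prünster [16] lowered this to $\kappa=1$. Scricciolo [12], Theorems 4.1–4.3, treated every even $p$ and allowed $G$ to have full support, under the condition $G((0,s])\lesssim\exp(-ds^{-\gamma})$ as $s\to0$ and a further condition at infinity. If the mixing distribution has tails $\exp(-c|\theta|^p)$ and the base density is proportional to $\exp(-b|\theta|^\delta)$, $\delta\le p$, her exponent is
$$\kappa=\frac12+p\Big(\frac1\delta+\frac1\gamma\Big).\tag{1.1}$$
It equals $5/2$ for the usual normal and inverse-gamma specification. She recovers $\kappa=1$ when $G$ is compactly supported. Extensions to other processes, metrics and dimensions, see Scricciolo [13] and Ghosal and van der Vaart [7], Chapter 9, retain an exponential condition on $G$ at zero. Bariletto and Walker [1] recently removed this condition for consistency of normal mixtures with a conditionally conjugate base measure.

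All these rates are upper bounds. For normal mixtures with known scale, the minimax squared Hellinger risk is of order $(\log n)/n$ in the sub-Gaussian case. The lower bound is in Kim and Guntuboyina [8]. For the upper bound see Wang and Li [17], who extend a univariate result of Hundrieser and Manole. In the compactly supported case the order is $\log n/(n\log\log n)$, see Chen and Wu [3], Theorem 18. One may thus ask whether the additional logarithms in the Bayesian results come from the proofs or from the posterior.

We show that the dependence on the tails of $G$ comes from the proofs. Theorem 3.1 replaces (1.1) by $\kappa=1$ for every even $p$, with no condition on $G$ at zero or infinity and no upper bound on the tails of the base measure. It gains a further factor $\sqrt{\log\log n}$ for compactly supported mixing distributions. It also covers mixing distributions with tails $\exp(-c|\theta|^q)$, $q<p$, if the tails of the base measure are at least as heavy.

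The logarithms that remain for $q\le p$ come from the posterior. Theorem 4.1 gives a matching worst-case lower bound for every even $p$, over a sufficiently large tail class, when $G$ also charges a sufficiently large scale. Theorem 4.2 gives a matching bound for compactly supported mixtures of normals, and shows that it holds along a subsequence at a generic fixed mixing distribution.

Several of our tools are borrowed. Local moment matching comes from Ghosal and van der Vaart [5, 6] and Zhang [19], and the stick-breaking sieve from Shen, Tokdar and Ghosal [14]. Covering the image of a polynomial map by counting cells is a classical device, see Yomdin and Comte [18]. Deriving posterior lower bounds from a comparison of prior masses follows Castillo [2]. Trigonometric moment matrices were used by Ma, Wu and Yang [10] to bound from below the number of components of an approximating mixture. The main additions here are a local entropy bound for mixtures with few atoms and very small scale, an upper bound on small ball probabilities of the Dirichlet process (Lemma A.5), and the construction of the unfavourable densities. For $p\ge4$ the kernels do not form a convolution semigroup and their Fourier transforms have real zeros, and the construction has to cope with both facts.

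Section 2 fixes notation and assumptions. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 lists what is left open, and the Appendix contains the lemmas.

## 2. Preliminaries

Throughout, $p$ is a fixed even integer, $p':=p/(p-1)$, $\psi:=\psi_1$ and $f_{F,\sigma}:=F*\psi_\sigma$. The prior for $(F,\sigma)$ is $\Pi=\mathcal D_\alpha\times G$, where $\mathcal D_\alpha$ is the Dirichlet process with finite base measure $\alpha$ of total mass $|\alpha|$. Inside probabilities, $f$ stands for $f_{F,\sigma}$.

The observations $X_1,\dots,X_n$ are i.i.d. from $P_0$, with density $f_0=f_{F_0,\sigma_0}$, and $\mathbb E_0$ is the corresponding expectation. We write $\Pi_n$ for the posterior and $\bar f_n:=\int f\,d\Pi_n$ for the Bayes estimator. The Hellinger distance is $d_H(f,g):=\|\sqrt f-\sqrt g\|_2$, and $\hat F(\xi):=\int e^{\mathrm i\xi\theta}dF(\theta)$.

We put $L:=\log n$ and call a quantity *polylogarithmic* if it is bounded by a fixed power of $L$. Inequalities involving $n$ are asserted for all large $n$.

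For $a>0$ and $0<q<\infty$, define
$$\mathcal M(q,a):=\Big\{F:\int e^{|\theta/a|^q}dF(\theta)\le2\Big\},\qquad \mathcal M(\infty,a):=\{F:F([-a,a])=1\}.$$
Any $F$ with $F(|\theta|>t)\lesssim e^{-ct^q}$ belongs to $\mathcal M(q,a)$ for some $a$. The rate associated with this class is
$$\varepsilon_n:=\sqrt{\frac{N_nL}{n}},\qquad N_n:=\begin{cases}L^{1+1/q-1/p},&q\le p,\\ L/\log L,&p<q\le\infty.\end{cases}\tag{2.1}$$

We use two assumptions. The first refers to a given point $s>0$.

**(A)** For some $d>0$, $G([s-t,s+t])\ge t^d$ for all small $t>0$.

**(B)** For some $b_0,b_1>0$, $\alpha(d\theta)\ge b_0e^{-b_1|\theta|^q}d\theta$ on $\mathbb R$ if $q<\infty$, and $\alpha(d\theta)\ge b_0\,d\theta$ on $[-a,a]$ if $q=\infty$.

A prior with a continuous positive density on $(0,\infty)$ satisfies (A) at every point.

## 3. Upper bounds

The Dirichlet process puts nearly all its mass on $K\asymp n\varepsilon_n^2/\log L$ atoms, outside an event of negligible probability. The usual global entropy bound for mixtures with $K$ atoms is of order $KL$, which is too large. We show that the local entropy is only of order $K\log L$, even when $1/\sigma$ is polylogarithmic. Still smaller scales can be rejected by an elementary test, whatever their prior probability.

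**Theorem 3.1.** *Let $p$ be even, $q\in(0,\infty]$ and $a,\sigma_0>0$. Suppose that $G$ satisfies (A) at $\sigma_0$ and that $\alpha$ satisfies (B). Then, for some constant $M$ and with $\varepsilon_n$ as in (2.1),*
$$\sup_{F_0\in\mathcal M(q,a)}\mathbb E_0\,\Pi_n\big(d_H(f,f_0)>M\varepsilon_n\big)=O(1/n).$$

*Proof.* All estimates below are uniform in $F_0$.

*Step 1: the sieve.* By Lemmas A.3 and A.4, there is $C_1>0$ such that
$$\int\prod_{i=1}^n\frac f{f_0}(X_i)\,d\Pi\ge e^{-C_1n\varepsilon_n^2}\tag{3.1}$$
with probability at least $1-4/n$. Let $K:=\lceil4C_1n\varepsilon_n^2/\log L\rceil$, and let $\mathcal S$ be the set of those $F$ that give mass at least $1-n^{-3}$ to some $K$ points.

In the stick-breaking representation, the mass left after $K$ steps is $e^{-Y/|\alpha|}$, where $Y\sim\mathrm{Gamma}(K,1)$. Since $K/L\gtrsim L/(\log L)^2$,
$$\mathcal D_\alpha(\mathcal S^c)\le\frac{(3|\alpha|L)^K}{K!}\le L^{-K/2}\le e^{-2C_1n\varepsilon_n^2}.$$
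By (3.1) and Fubini's theorem, it now suffices to construct a test of $f_0$ with type I error $O(1/n)$ and type II error at most $e^{-2C_1n\varepsilon_n^2}$ against every $f_{F,\sigma}$ with $F\in\mathcal S$, $\sigma>0$ and $d_H(f_{F,\sigma},f_0)>M\varepsilon_n$.

*Step 2: extreme scales.* Choose constants $B,z$ with $P_0([-B,B))\ge0.9$ and $\int_{-z}^z\psi\ge0.99$. Divide $[-B,B)$ into $J:=\lceil40KB\|\psi_{\sigma_0}\|_\infty\rceil$ equal half-open cells. Each has $P_0$-mass at most $1/(20K)$. Let $\mathcal A$ be the family of unions of $[-B,B)^c$ with at most $2K$ cells. It has at most $2^J$ members, each of $P_0$-mass at most $0.2$.

Put $s_-:=B/(zJ)$ and $s_+:=100B\psi(0)$. If $\sigma\le s_-$, an interval of length $2z\sigma$ meets at most two cells. So, for $F\in\mathcal S$, the density $f_{F,\sigma}$ gives mass at least $0.98$ to a member of $\mathcal A$. If $\sigma\ge s_+$, it gives mass at least $0.98$ to $[-B,B)^c$.

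Reject $f_0$ when some member of $\mathcal A$ contains at least half of the sample. Since $J$ is polylogarithmic, Hoeffding's inequality bounds both errors by $e^{-n/10}$.

*Step 3: a convex substitute for $d_H^2$.* Choose a polylogarithmic $A$ such that $I:=[-A,A]$ has $P_0(I^c)\le n^{-3}$. For $g\in L_1(I)$, let
$$\Lambda(g):=\int_I\frac{g^2}{f_0+|g|}+\Big|\int_Ig\Big|.$$
This functional is convex and even, vanishes only at $0$, and satisfies $\Lambda(2g)\le4\Lambda(g)$ and $\Lambda(g)\le2\|g\|_{L_1(I)}$. For any density $f$,
$$\tfrac14\Lambda(f-f_0)-2n^{-3}\le d_H^2(f,f_0)\le2\Lambda(f-f_0)+2n^{-3}.\tag{3.2}$$
Indeed, on $I$ the ratio $(\sqrt f+\sqrt{f_0})^2/(f_0+|f-f_0|)$ lies in $[1/2,4]$. If $x$ and $y\le n^{-3}$ are the masses of $I^c$ under $f$ and $f_0$, the contribution of $I^c$ to $d_H^2$ lies between $x/2-y$ and $x+y$, while $|\int_I(f-f_0)|=|x-y|$.

For $t=2^jM^2\varepsilon_n^2/4$, $j\ge0$, consider the shell
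$$\mathcal F_t:=\{f_{F,\sigma}:F\in\mathcal S,\ s_-\le\sigma\le s_+,\ t<\Lambda(f_{F,\sigma}-f_0)\le2t\}.$$
By (3.2), these shells contain all the remaining alternatives. Define the norm $\|g\|_{(t)}:=\inf\{u>0:\Lambda(g/u)\le t\}$ on $L_1(I)$. Then $\|g\|_{(t)}\le2n\|g\|_{L_1(I)}$, and $1\le\|f-f_0\|_{(t)}\le2$ for $f\in\mathcal F_t$.

*Step 4: local entropy.* We claim that $\mathcal F_t$ is covered by $e^{C_2K\log L}$ balls of $\|\cdot\|_{(t)}$-radius $1/2$ centred in $\mathcal F_t$, with $C_2$ independent of $t$ and $M$.

Given $f\in\mathcal F_t$, keep the $K$ main atoms of $F$, and give weight zero to those with $|\theta|>A+s_+L$. This changes $f$ by at most $2n^{-3}$ in $L_1(I)$. On $I$, the remaining kernels are evaluated at arguments bounded by the polylogarithmic number $R:=(2A+s_+L)/s_-$.

Let $\Psi$ be the Taylor polynomial of $\psi$ at zero of degree $D-1$, where $D:=\lceil(eC_0R)^p+4L+K\rceil$ and $C_0$ is as in Lemma A.1. By that lemma, $|\psi-\Psi|\le n^{-4}$ on $[-R,R]$. Hence $f$ is within $n^{-2}$ in $L_1(I)$, and within $2/n$ in $\|\cdot\|_{(t)}$, of a value $\Phi_f$ of the map
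$$\Phi(w,\theta,v):=\sum_{i=1}^Kw_i\,v\,\Psi\big(v(\cdot-\theta_i)\big).$$
This is a polynomial map of degree at most $2D$ from $\mathbb R^{2K+1}$ to the $D$-dimensional space of polynomials of degree less than $D$.

By Auerbach's lemma, that space carries linear functionals $\chi_1,\dots,\chi_D$ with $\max_k|\chi_k(g)|\le\|g\|_{(t)}\le\sum_k|\chi_k(g)|$. Fix $f^*\in\mathcal F_t$. Then $|\chi_k(\Phi_f-\Phi_{f^*})|\le5$ for all $f\in\mathcal F_t$. Classify the members of $\mathcal F_t$ by the signs, at their parameter values, of the polynomials
$$\chi_k(\Phi-\Phi_{f^*})-\frac l{4D},\qquad1\le k\le D,\quad l\in\mathbb Z,\ |l|\le20D.$$
Two members of one class are at distance at most $1/4+4/n\le1/2$. By Theorem A.1(ii), there are at most $(CD^3)^{2K+1}$ classes. As $D$ is polylogarithmic, the claim follows.

*Step 5: tests.* The densities $f$ in any one of these balls form a convex set and satisfy $\|f-f_0\|_{(t)}\ge1/2$. Thus $\Lambda(f-f_0)\ge t/4$ and, by (3.2), $d_H^2(f,f_0)\ge t/20$. Theorem A.1(i) provides a test against the ball with both errors at most $e^{-nt/40}$.

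Take the maximum of all these tests and the test of Step 2. Its type I error is at most
$$e^{-n/10}+\sum_{j\ge0}\exp\{C_2K\log L-2^jM^2n\varepsilon_n^2/160\},$$
and its type II error is at most $\exp\{-M^2n\varepsilon_n^2/160\}$. Since $K\log L\lesssim n\varepsilon_n^2$, a large $M$ meets the requirements of Step 1. $\square$

**Remark 3.1.** The assumptions of Theorems 4.2 and 4.3 in [12] imply ours with $q=p$, and the rate becomes $n^{-1/2}\log n$. Those of Theorem 4.1 in [12] imply ours with $q=\infty$, after a translation, and the rate becomes $\log n/\sqrt{n\log\log n}$. Gamma, log-normal and half-Cauchy priors for $\sigma$, which are excluded in [12], are now allowed.

**Remark 3.2.** The normal-Laplace density is singled out in [12] as lying outside its results for analytic kernels. It corresponds to $p=2$ and $q=1$. With a Laplace or Cauchy base measure, the rate is $n^{-1/2}(\log n)^{5/4}$.

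Because $d_H^2$ is convex and bounded, the theorem carries over to the Bayes estimator.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, $\sup_{F_0\in\mathcal M(q,a)}\mathbb E_0\,d_H^2(\bar f_n,f_0)\lesssim\varepsilon_n^2$.*

## 4. Lower bounds

The idea is to place $f_0$ near a mixture $f_1$ that has a larger scale and comparatively large prior mass. The difference $f_0-f_1$ is chosen so that only small scales can reproduce it. At small scales, however, the mixing distribution must satisfy so many constraints that the posterior prefers the less accurate fit. This resembles the catch-up phenomenon of van Erven, Grünwald and de Rooij [15]. The following proposition isolates what has to be checked.

**Proposition 4.1.** *Let the positive densities $f_0,f_1$ and the numbers $\sigma_*,r>0$ depend on $n$, with $nr^2$ polylogarithmic and at least $L$. Assume that:*

*(i) $f_0\le2f_1$ and $\int f_0^2/f_1\le1+2r^2$;*

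*(ii) there is a function $U$ with $|U|\le1$, $\int U^2f_0\le2r^2$ and $\int U(f_0-f_{F,\sigma})\ge r^2/2$ for all $F$ and all $\sigma\ge\sigma_*$;*

*(iii) for all $\sigma<\sigma_*$, the set $E_\sigma:=\{F:\|f_{F,\sigma}-f_1\|_1\le n^{-2/5}\}$ satisfies*
$$\mathcal D_\alpha(E_\sigma)\le e^{-4nr^2}\,\Pi(\|f-f_1\|_1\le n^{-3}).$$

*Then $\mathbb E_0\Pi_n(d_H(f,f_0)\le r/7)=O(1/n)$. If also $\mathbb E_0\Pi_n(d_H(f,f_0)>M\varepsilon_n)=O(1/n)$ for some $M$, then $P_0^n(d_H(\bar f_n,f_0)\le r/7)\to0$.*

*Proof.* We have $|f-f_0|\le2\sqrt{f_0}\,|\sqrt f-\sqrt{f_0}|+(\sqrt f-\sqrt{f_0})^2$. By the Cauchy–Schwarz inequality, for any density $f$,
$$d_H(f,f_0)\le r/7\quad\Longrightarrow\quad\int U(f_0-f)\le\Big(\frac{2\sqrt2}7+\frac1{49}\Big)r^2<0.43\,r^2.\tag{4.1}$$
Also $\|f_0-f_1\|_1\le\sqrt2\,r$ by (i). So, by (ii), the event $\{d_H(f,f_0)\le r/7\}$ is contained in $\mathcal E:=\{\sigma<\sigma_*,\ F\in E_\sigma\}$.

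By (i) and Markov's inequality, $\prod_i(f_0/f_1)(X_i)\le e^{3nr^2}$ with probability at least $1-e^{-nr^2}$. Together with Lemma A.4, this shows that
$$\int\prod_i\frac f{f_0}(X_i)\,d\Pi\ge\tfrac18e^{-3nr^2}\,\Pi(\|f-f_1\|_1\le n^{-3})$$
with probability $1-O(1/n)$. The same integral restricted to $\mathcal E$ has expectation $\Pi(\mathcal E)$. Hence (iii) gives $\mathbb E_0\Pi_n(\mathcal E)=O(1/n)$, which proves the first assertion.

Under the additional assumption, it follows that $\mathbb E_0\Pi_n(\sigma<\sigma_*)=O(1/n)$. By (ii), $\int U(f_0-\bar f_n)\ge r^2/2-3\Pi_n(\sigma<\sigma_*)$. The second assertion follows from (4.1) and Markov's inequality. $\square$

### 4.1. Analytic kernels and unbounded support

A density that contains both $\psi_{\sigma_0}$ and $\psi_{\sigma_1}$ as convolution factors is a mixture at either scale. We take such a density as $f_1$.

**Theorem 4.1.** *Let $p$ be even, $0<q\le p$ and $\sigma_0>0$, and let $\alpha$ satisfy (B). There is $\bar\sigma$, depending only on $p,q,\sigma_0,\alpha$, with the following property. If $G$ satisfies (A) at $\sigma_0$ and at some $\sigma_1\ge\bar\sigma$, then there are constants $a,c>0$ and distributions $F_{0,n}\in\mathcal M(q,a)$ such that, for $f_0=f_{F_{0,n},\sigma_0}$,*
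$$\mathbb E_0\,\Pi_n\big(d_H(f,f_0)\le c\varepsilon_n\big)\to0\qquad\text{and}\qquad P_0^n\big(d_H(\bar f_n,f_0)\le c\varepsilon_n\big)\to0,$$
*where $\varepsilon_n=n^{-1/2}(\log n)^{1+(1/q-1/p)/2}$.*

*Proof.* We shall first choose $\sigma_*\ge\sigma_0$, and then require $\sigma_1/\sigma_*\ge1$ to be large. Numbered constants depend only on $p,q,\sigma_0,\alpha$. How large $n$ must be may also depend on $\sigma_*$, $\sigma_1$ and $G$.

Let $H$ be the distribution with density proportional to $e^{-|\theta|^q}$, and put
$$h:=H*\psi_{\sigma_1},\qquad f_1:=h*\psi_{\sigma_0},\qquad A:=L^{1/q}\vee\sigma_1L^{1/p},\qquad W:=AL^{1/p'}.$$
Thus $W=N_n\vee\sigma_1L$. For a suitable $C_1$, the interval $I:=[-C_1A,C_1A]$ satisfies $\int_{I^c}f_1\le n^{-2}$.

Let $\eta:=1/(40C_*)$, with $C_*\ge1$ from Lemma A.6, and define $c_2$ by $(4c_2)^q=\eta/2$. Restricting all convolution factors but one to $[-1,1]$ shows that $h(x)$ and $f_1(x)$ are at least a constant, depending on $\sigma_1$, times $\exp[-\min\{(|x|+2)^q,((|x|+2)/\sigma_1)^p\}]$. With $\tau_0:=1/(c_2A)$, this gives
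$$h\wedge f_1\ge n^{-\eta}\quad\text{on }[-\pi/\tau_0,\pi/\tau_0].\tag{4.2}$$

Put $c_3:=c_1c_2$, with $c_1$ from Lemma A.2. By that lemma, for $s\in\{\sigma_0,\sigma_*\}$ and every $\sigma\le s$, there is $\tau\in[\tau_0,2\tau_0]$ such that
$$|\hat\psi(\sigma j\tau)|\ge n^{-1/10}\quad\text{for all integers }|j|\le c_3W/s.\tag{4.3}$$
We verify the conditions of Proposition 4.1 with
$$m:=\lfloor c_3W/(2\sigma_*)\rfloor,\qquad nr^2:=mL/80.$$
Note that $r\asymp\varepsilon_n$.

*Step 1: a perturbation that large scales cannot fit.* Take $\tau$ from (4.3) with $\sigma=s=\sigma_0$, and let $m_0:=\lfloor c_3W/\sigma_0\rfloor$. The real functions
$$\mu(\theta)=1\{|\theta|\le\pi/\tau\}\sum_{1\le|j|\le m_0}\beta_je^{-\mathrm ij\tau\theta}$$
have integral zero and form a real vector space of dimension $2m_0$. For $g:=\mu*\psi_{\sigma_0}$ we have $\hat g(j\tau)=(2\pi/\tau)\beta_j\hat\psi(\sigma_0j\tau)$. Therefore
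$$\|\mu\|_\infty\le2m_0n^{1/10}\|g\|_1.\tag{4.4}$$

Let $k:=\lceil3L\rceil$, and divide $I$ into the smallest number of intervals of half-length at most $\sigma_*k^{1/p}/(eC_0)$. Let $\mathcal P$ be the space of piecewise polynomials of degree less than $k$ on this partition. By Lemma A.1(i) and Taylor's formula, each $f_{F,\sigma}$ with $\sigma\ge\sigma_*$ is uniformly within $e^{-k}/\sigma_*$ of an element of $\mathcal P$ on $I$, hence within $n^{-2}$ in $L_1(I)$. Since $L\le W/\sigma_1\le W/\sigma_*$, we have $\dim\mathcal P\le C_2W/\sigma_*$.

Fix $\sigma_*:=\sigma_0(1\vee C_2/c_3)$, so that $\dim\mathcal P<2m_0$. There is then a nonzero $\mu$ such that
$$\int_I\frac g{f_1}\,u=0\quad\text{for all }u\in\mathcal P.\tag{4.5}$$
The ratio $g/f_1$ is bounded by (4.2) and nonzero by (4.4). We may thus normalize $\mu$ so that $\int g^2/f_1=r^2$. Then $\|g\|_1\le r$, and (4.2) and (4.4) give $|\mu|\le h/2$. Consequently $|g|\le f_1/2$.

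Let $F_{0,n}$ have density $h+\mu$, so that $f_0=f_1+g$. Condition (i) holds. Since $h+\mu\le3h/2$ and $\int e^{|\theta/a|^q}h(\theta)\,d\theta\to1$ as $a\to\infty$, we have $F_{0,n}\in\mathcal M(q,a)$ for some $a$ not depending on $n$.

Take $U:=1_I\,g/f_1$. Then $\int U^2f_0\le3r^2/2$ and $\int Ug\ge r^2-n^{-2}$. By (4.5), $|\int Uf_{F,\sigma}|\le n^{-2}$ whenever $\sigma\ge\sigma_*$. This applies in particular to $f_1$, which is a mixture at scale $\sigma_1$. Thus $\int U(f_0-f_{F,\sigma})\ge r^2-3n^{-2}$, and (ii) holds.

*Step 2: small scales force a spectral gap.* Fix $\sigma<\sigma_*$ with $E_\sigma\ne\emptyset$, and now take $\tau$ from (4.3) for this $\sigma$ and $s=\sigma_*$. The following estimates are uniform in $\sigma$.

Since $|\hat f_1(\xi)|\le|\hat\psi(\sigma_1\xi)|$, Lemma A.1(ii) gives $C_3$ such that
$$\sum_{|j|>b}|\hat f_1(j\tau)|\le n^{-1},\qquad b:=\lfloor C_3L^{1/p'}/(\sigma_1\tau)\rfloor.\tag{4.6}$$
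We have $b\le C_3c_2W/\sigma_1\le m$ if $\sigma_1/\sigma_*$ is large.

Put $\gamma_j:=\hat f_1(j\tau)/\hat\psi(\sigma j\tau)$ for $|j|\le b$, and $\gamma_j:=0$ otherwise. With $\delta:=n^{-1/4}$, (4.3) and (4.6) imply
$$|\hat F(j\tau)-\gamma_j|\le n^{1/10}(n^{-2/5}+n^{-1})\le\delta/2,\qquad F\in E_\sigma,\quad|j|\le2m.\tag{4.7}$$
In particular $|\gamma_j|\le2$.

Let $S(x):=\sum_j\gamma_je^{-\mathrm ij\tau x}$, and write $\langle\cdot\rangle$ for the average over a period. We claim that
$$\langle\log|S|\rangle\ge-L/20.\tag{4.8}$$
The function $S*\psi_\sigma=\sum_{|j|\le b}\hat f_1(j\tau)e^{-\mathrm ij\tau x}$ is a partial Fourier sum of $(2\pi/\tau)\sum_{l\in\mathbb Z}f_1(x+2\pi l/\tau)$. By (4.2) and (4.6), it is everywhere at least $2n^{-\eta}$.

Let $\ell:=\sigma_*(2pL)^{1/p}$. The kernel $\psi_\sigma$ has mass $O(1/n)$ outside $[-\ell,\ell]$, and $|S|\le6m$ on $\mathbb R$. So every interval $[x-\ell,x+\ell]$ contains a point $x_0$ with $|S(x_0)|\ge n^{-\eta}$. On the complex disc $|z-x_0|\le4\ell$,
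$$|S(z)|\le6m\,e^{4\ell b\tau}\le6m\exp\{4C_3(2p)^{1/p}L\sigma_*/\sigma_1\}\le n^\eta,$$
provided $\sigma_1/\sigma_*$ is large. Lemma A.6, applied to $n^{-\eta}S$ with $R=2\ell$, yields
$$\frac1{2\ell}\int_{x-\ell}^{x+\ell}\log|S|\ge-2C_*\eta L=-L/20.$$
Averaging over $x$ proves (4.8).

*Step 3: the prior probability of the gap.* Let $P(z)=\sum_jy_jz^j$ be monic of degree at most $m$, and let $\|P\|:=\sum_j|y_j|$. The trigonometric polynomial $P(e^{\mathrm i\tau x})S(x)$ has at most $4m$ nonzero coefficients, among the numbers $\sum_jy_j\gamma_{j-l}$, $-b\le l\le m+b$.

For $F\in E_\sigma$, (4.7) shows that the $l$th coefficient differs from $\int P(e^{\mathrm i\tau\theta})e^{-\mathrm il\tau\theta}dF$ by at most $\delta\|P\|$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\big\langle|P(e^{\mathrm i\tau\cdot})S|^2\big\rangle\le8m\Big(\int|P(e^{\mathrm i\tau\theta})|^2dF+\delta\|P\|^2\Big).$$
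Since $P$ is monic, $\langle\log|P(e^{\mathrm i\tau\cdot})|\rangle\ge0$. By Jensen's inequality and (4.8), the left side is at least $n^{-1/10}$. Lemma A.5 therefore applies with $\lambda=n^{-1/10}/(8m)$, and
$$\mathcal D_\alpha(E_\sigma)\le(Cm^4n^{-3/20})^m\le n^{-m/10}.$$

On the other hand, $f_1$ is the mixture at scale $\sigma_1$ with mixing distribution $H*\psi_{\sigma_0}$. This distribution belongs to a class $\mathcal M(q,a_1)$ with $a_1$ independent of $\sigma_1$. By Lemma A.3(ii),
$$\Pi(\|f-f_1\|_1\le n^{-3})\ge\exp\{-C_4LW/\sigma_1\}\ge n^{-m/20}$$
if $\sigma_1/\sigma_*$ is large. As $e^{-4nr^2}=n^{-m/20}$, condition (iii) holds.

The three requirements on $\sigma_1/\sigma_*$ determine $\bar\sigma$. Proposition 4.1 and Theorem 3.1 complete the proof. $\square$

**Corollary 4.1.** *Let $p$ be even, $0<q\le p$ and $\sigma_0>0$. Suppose that $\alpha$ satisfies (B) and that $G$ has a continuous positive density on $(0,\infty)$. Then, for every sufficiently large $a$,*
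$$\sup_{F_0\in\mathcal M(q,a)}\mathbb E_0\,d_H^2(\bar f_n,f_0)\asymp\frac{(\log n)^{2+1/q-1/p}}n.$$

**Remark 4.1.** Take $p=q=2$, a normal base measure and an inverse-gamma prior on $\sigma^2$, as in Corollary 4.1 of [12]. The worst-case risk of the Bayes estimator is then of order $(\log n)^2/n$, which exceeds the minimax risk by a factor $\log n$. Ignorance of the scale does not force this loss. A sub-Gaussian normal mixture with scale in $[s,s']$ is also a sub-Gaussian normal mixture with scale $s$, so maximum likelihood at scale $s$ has risk $O((\log n)/n)$ by [17], Theorem 1.1.

### 4.2. Normal kernel and compact support

For $p=2$, the competing scale can be taken close to $\sigma_0$, and $f_1$ can be a finite mixture with arbitrary weights and interior atoms. This also yields a statement about fixed sampling densities.

**Theorem 4.2.** *Let $p=2$, $q=\infty$ and $a,\sigma_0>0$. Suppose that $\alpha$ satisfies (B) and that $G$ has a density bounded away from zero near $\sigma_0$. There is an absolute constant $c>0$ such that*
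$$\omega_n(F_0):=\mathbb E_0\,\Pi_n\Big(d_H(f,f_0)\le\frac{c\log n}{\sqrt{n\log\log n}}\Big)$$
*satisfies $\inf_{\mathcal M(\infty,a)}\omega_n\to0$. Moreover, $\liminf_n\omega_n(F_0)=0$ for all $F_0$ in a dense $G_\delta$ subset of $\mathcal M(\infty,a)$, for the weak topology.*

*Proof.* Fix a distribution $F_1$ with $\nu$ distinct atoms $\theta_1,\dots,\theta_\nu\in(-a,a)$ that carry all its mass. Set
$$t:=L^{-1},\quad\tau:=L^{-3},\quad\rho:=L^{-52\nu},\quad\sigma_1^2:=\sigma_0^2+t^2,\quad\sigma_*^2:=\sigma_1^2-\rho^2,\quad f_1:=f_{F_1,\sigma_1},$$
$$k:=\Big\lfloor\frac L{52\nu\log L}\Big\rfloor,\qquad m:=\Big\lfloor\frac L{1150\log L}\Big\rfloor,\qquad nr^2:=\frac{mL}{50}.$$

*Step 1: an interpolation bound.* For $0<u\le1/L$ and monic $P$ of degree $d$, $1\le d\le L-1$,
$$\sum_{l=1}^\nu\int_{\theta_l}^{\theta_l+u}|P(e^{\mathrm i\tau\theta})|^2d\theta\ge u^{1+2d/\nu}L^{-10d-2}.\tag{4.9}$$
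To see this, fix $d+1$ pairs $(l,j)$ with $1\le l\le\nu$ and $0\le j\le\lfloor d/\nu\rfloor$. For $y\in[0,1]$, let $z_0,\dots,z_d$ be the images of the points $\theta_l+(j+y)u/L$ under $\theta\mapsto e^{\mathrm i\tau\theta}$.

Two images are at distance at least $uL^{-5}$ if they have the same $l$, and at least $L^{-5}$ otherwise. The identity $\sum_iP(z_i)/\prod_{i'\ne i}(z_i-z_{i'})=1$ then gives $\sum_i|P(z_i)|^2\ge u^{2d/\nu}L^{-10d-1}$. Integration over $y$ proves (4.9).

*Step 2: conditions (i) and (ii).* Define
$$Q(\theta):=\prod_{l=1}^\nu\sin^{2k}\frac{\tau(\theta-\theta_l)}2=\sum_{|j|\le k\nu}Q_je^{\mathrm ij\tau\theta},\qquad T(x):=\sum_{|j|\le k\nu}Q_je^{(\sigma_*j\tau)^2/2}e^{\mathrm ij\tau x}.$$
Here $\sum_j|Q_j|\le1$ and $|Q_{k\nu}|=4^{-k\nu}$. Since $T*\psi_{\sigma_*}=Q\ge0$, the semigroup property of the normal kernel gives $\int Tf_{F,\sigma}\ge0$ for all $F$ and all $\sigma\ge\sigma_*$. Moreover,
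$$0\le\bar T:=\int Tf_1=\int Q\cdot(F_1*\psi_\rho)\le(2k\tau^2\rho^2)^k\le\rho^{2k}\le1/n.$$

Let $v^2:=\int(T-\bar T)^2f_1$. The function $e^{\mathrm ik\nu\tau x}(T(x)-\bar T)$ is a polynomial in $e^{\mathrm i\tau x}$ of degree $d=2k\nu$, whose leading coefficient has modulus at least $2^{-d}$. The density $f_1$ is bounded below near the atoms. So (4.9) with $u=1/L$ gives $v^2\gtrsim4^{-d}L^{-12d-3}$, whence $v^2\ge L^{-13d}\ge n^{-1/2}$.

Put $U:=-(r/v)(T-\bar T)$. The moduli of its coefficients sum to $o(1)$, and
$$\int Uf_1=0,\qquad\int U^2f_1=r^2,\qquad\int Uf_{F,\sigma}\le1/n\quad(\sigma\ge\sigma_*).\tag{4.10}$$
For real $\xi$, a Gaussian integration shows that
$$e^{\mathrm i\xi x}\psi_{\sigma_1}(x)=e^{(\xi\sigma_0\sigma_1/t)^2/2}\int\psi_{\sigma_0}(x-y)\,e^{\mathrm i\xi\sigma_1^2y/t^2}\psi_t(y)\,dy.$$
The frequencies of $U$ satisfy $|\xi|/t\le1/L$. Applying the identity at each atom and taking real parts, we find $Uf_1=\mu*\psi_{\sigma_0}$, where $\int\mu=0$ and $|\mu|\le h/2$ for $h:=F_1*\psi_t$.

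Let $F_{0,n}$ be the law with density $h+\mu$, conditioned on $[-a,a]$. The discarded mass is at most $n^{-3}$, and $F_{0,n}\to F_1$ weakly. The density $f_0:=f_{F_{0,n},\sigma_0}$ satisfies
$$f_0\le(1+2n^{-3})(1+U)f_1,\qquad\|f_0-(1+U)f_1\|_1\le2n^{-3}.$$
With (4.10), this gives (i) and (ii) of Proposition 4.1.

*Step 3: condition (iii).* For $\sigma<\sigma_*$, write $f_1=f_{F^*,\sigma}$, where $F^*:=F_1*\psi_s$ and $s:=(\sigma_1^2-\sigma^2)^{1/2}\in[\rho,\sigma_1]$. Let $\delta:=n^{-1/4}$. Every $F\in E_\sigma$ satisfies $|\hat F(j\tau)-\hat F^*(j\tau)|\le2n^{-2/5}\le\delta/2$ for $|j|\le m$.

The density of $F^*$ is bounded below on the intervals $[\theta_l,\theta_l+\rho]$, uniformly in $n$ and $\sigma$. By (4.9) with $u=\rho$, for monic $P$ of degree between $1$ and $m$,
$$\int|P(e^{\mathrm i\tau\theta})|^2dF+\delta\|P\|^2\ge\int|P(e^{\mathrm i\tau\theta})|^2dF^*\ge L^{-115m}\ge n^{-1/10}.$$
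Lemma A.5 gives $\mathcal D_\alpha(E_\sigma)\le n^{-m/10}=e^{-5nr^2}$. By Lemma A.3(i) and the assumption on $G$, $\Pi(\|f-f_1\|_1\le n^{-3})\ge n^{-C}\ge e^{-nr^2}$. So (iii) holds.

Since $r/7\ge\varepsilon_n/2000$, we conclude that $\omega_n(F_{0,n})\to0$ with $c=1/2000$.

*Step 4: fixed mixing distributions.* The space $\mathcal M(\infty,a)$ is compact and metrizable, and $F_0\mapsto f_0$ is continuous into $L_1$ by Scheffé's lemma. As the balls in its definition are closed, $\omega_n$ is upper semicontinuous. Hence each set $\bigcup_{n\ge j}\{\omega_n<1/j\}$ is open. It is also dense, because its closure contains every $F_1$ as above. Baire's theorem completes the proof. $\square$

**Remark 4.2.** We have $\mathcal M(\infty,a(\log2)^{1/q})\subset\mathcal M(q,a)$. For $p=2$ and $G$ as in Theorem 4.2, the rate (2.1) is therefore exact in the worst case for every $q>2$ as well.

## 5. Final remarks

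Suppose that $G$ has a continuous positive density on $(0,\infty)$, that (B) holds and that $a$ is large. Then (2.1) is the exact worst-case posterior rate over $\mathcal M(q,a)$ for every even $p$ when $q\le p$, and for every $q$ when $p=2$. In these cases the tails of $G$ have no effect on the rate.

Some questions are not settled here. For $p\ge4$ and $q>p$, which includes compact support, we have no matching lower bound. In Theorem 4.1 the unfavourable mixing distribution depends on $n$, as is usual for worst-case bounds, and particular fixed densities may be estimated faster. Both lower bounds use the competition between two scales, so they say nothing about the model with known $\sigma_0$. Finally, the proofs rely on the kernel being entire and do not cover values of $p$ other than even integers.

## Appendix: Auxiliary results

We quote two known results. The first is due to Le Cam and Birgé, see [4], Section 7. The second is the bound of Oleinik–Petrovskii, Milnor, Thom and Warren, in the form given in [11], Theorem 6.2.1.

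**Theorem A.1.** *(i) If $\mathcal C$ is a convex set of densities with $d_H^2(f,f_0)\ge t$ for all $f\in\mathcal C$, there is a test of $f_0$ against $\mathcal C$, based on $n$ observations, with both error probabilities at most $e^{-nt/2}$.*

*(ii) For $s\ge k\ge2$, a family of $s$ real polynomials of degree at most $d$ in $k$ variables has at most $(50ds/k)^k$ sign patterns in $\{-1,0,1\}^s$.*

The first two lemmas concern the kernel. Constants in them depend only on $p$.

**Lemma A.1.** *(i) $\|\psi^{(k)}\|_1\vee\|\psi^{(k)}\|_\infty\le k!\,(C_0k^{-1/p})^k$ for all $k\ge1$.*

*(ii) $|\hat\psi(\xi)|\le Ce^{-c|\xi|^{p'}}$ for all real $\xi$.*

*(iii) For $R\ge1$ and $\delta>0$, the set $\{|\xi|\le R:|\hat\psi(\xi)|\le\delta\}$ has Lebesgue measure at most $e^{CR^{p'}}\delta^{1/p}$.*

*Proof.* Young's inequality gives $\operatorname{Re}(x+\mathrm iy)^p\ge x^p/2-Cy^p$, so $|\psi(x+\mathrm iy)|\le Ce^{Cy^p-x^p/(2p)}$. Cauchy's formula on circles of radius $k^{1/p}$ proves (i). Shifting the contour gives $|\hat\psi(\xi)|\le Ce^{Cy^p-|\xi|y}$ for all $y>0$, and optimizing in $y$ proves (ii).

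For (iii), the equation $\psi'=-x^{p-1}\psi$ implies $\hat\psi^{(p-1)}(\xi)=(-1)^{p/2}\xi\hat\psi(\xi)$. Let $u:=R^{1/(p-1)}$ and $Y:=(u^{-j}\hat\psi^{(j)})_{0\le j\le p-2}$. Then $|Y'|\le u|Y|$ on $[-R,R]$ and $|Y(0)|\ge1$, so $|Y|\ge e^{-R^{p'}}$ there by Gronwall's inequality.

The derivatives of $\hat\psi$ up to order $p-1$ are bounded. Put $\kappa:=e^{-R^{p'}}/(2p)$. We can then divide $[-R,R]$ into $O(R/\kappa)$ closed intervals, on each of which $|\hat\psi^{(j)}|\ge\kappa$ for one fixed $j\le p-2$.

If $\delta\ge\kappa$, assertion (iii) is trivial for large $C$. If $\delta<\kappa$, the intervals with $j=0$ contribute nothing. In an interval with $j\ge1$, a sublevel set of measure $\ell>0$ contains $j+1$ points at mutual distance at least $\ell/j$. The divided difference of the real function $\hat\psi$ at these points has modulus at least $\kappa/j!$ and at most $(j+1)\delta(j/\ell)^j$. Hence $\ell\le C(\delta/\kappa)^{1/p}$. Summing over the intervals proves (iii). $\square$

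**Lemma A.2.** *There is $c_1>0$ with the following property. Let $s>0$ be fixed and let $1/\tau_0$ be polylogarithmic. For large $n$ and every $\sigma\le s$, there is $\tau\in[\tau_0,2\tau_0]$ such that $|\hat\psi(\sigma j\tau)|\ge n^{-1/10}$ for all integers $|j|\le c_1L^{1/p'}/(s\tau_0)$.*

*Proof.* Let $Z:=\{|\xi|\le2c_1L^{1/p'}:|\hat\psi(\xi)|<n^{-1/10}\}$. For small $c_1$, Lemma A.1(iii) bounds its measure by $n^{-1/(20p)}$. Moreover, $Z$ avoids a fixed interval $[-z_0,z_0]$.

A given $j\ge1$ excludes no value of $\tau$ if $2\sigma j\tau_0\le z_0$. Otherwise it excludes a set of measure at most $n^{-1/(20p)}/(\sigma j)\le2\tau_0n^{-1/(20p)}/z_0$. The number of indices $j$ is polylogarithmic, so the total excluded measure is $o(\tau_0)$. $\square$

The next lemma adapts the prior mass argument of [5, 6]. The proof of Theorem 4.1 needs the dependence on the scale to be explicit.

**Lemma A.3.** *Assume (B), and let $A:=a(5L)^{1/q}$, so that $A=a$ if $q=\infty$. The following hold with $C$ depending only on $p,q,a,\alpha$.*

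*(i) Let $F'$ be supported on $k$ points of $[-A,A]$. On a set of distributions $F$ of $\mathcal D_\alpha$-probability at least $n^{-Ck}$,*
$$\|f_{F,\sigma}-f_{F',s}\|_1\le C(k+1/s)n^{-4}\quad\text{whenever }|\sigma-s|\le n^{-4}\le s/2.$$

*(ii) If $G$ satisfies (A) at $s$, then for large $n$ and all $F_1\in\mathcal M(q,a)$,*
$$\Pi(\|f-f_{F_1,s}\|_1\le n^{-3})\ge e^{-Ck_nL},\qquad k_n:=\begin{cases}L+N_n/s,&q\le p,\\ N_n,&q>p.\end{cases}$$

*Proof.* (i) Let $\zeta:=n^{-4}$, and divide $[-A,A]$ into cells of length between $\zeta/2$ and $\zeta$. Let $V_1,\dots,V_{k'}$, $k'\le k$, be the cells with $w_i:=F'(V_i)>0$. Let $V_0$ be the rest of $\mathbb R$, and $w_0:=0$. By (B), $\alpha(V_i)\ge n^{-C}$ for $i\ge1$.

Write $F(V_i)=Y_i/\sum_lY_l$, with independent $Y_i\sim\mathrm{Gamma}(\alpha(V_i),1)$. For $i\ge1$, the density of $Y_i$ on $[\zeta/2,2]$ is at least a constant times $\alpha(V_i)\zeta^{|\alpha|}$. Also $\Pr(Y_0\le\zeta)\gtrsim\zeta^{|\alpha|}$. So, with probability at least $n^{-Ck}$, we have $Y_0\le\zeta$ and $Y_i\in[w_i+\zeta/2,w_i+\zeta]$ for all $i\ge1$.

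On this event, $\sum_i|F(V_i)-w_i|\le2(k+1)\zeta$. Conclude with the bounds $\|\psi_s(\cdot-u)-\psi_s\|_1\le\|\psi'\|_1|u|/s$ and $\|\psi_\sigma-\psi_s\|_1\le2|\sigma-s|/(\sigma\wedge s)$.

(ii) Conditioning $F_1$ on $[-A,A]$ changes the mixture by at most $4n^{-5}$ in $L_1$. By Carathéodory's theorem, a measure of mass $w$ on an interval of half-length $\ell$ can be replaced by one with at most $j$ atoms in the closed interval and the same moments of order less than $j$. By Taylor's formula and Lemma A.1(i), this changes the mixture by at most $2w\{C_0\ell/(sj^{1/p})\}^j$ in $L_1$.

If $q\le p$, take $j=\lceil5L\rceil$ and divide $[-A,A]$ into intervals of half-length at most $\ell=sj^{1/p}/(eC_0)$. This uses at most $j(1+A/\ell)\le Ck_n$ atoms.

If $q>p$, use the single interval $[-A,A]$ and $j=\lceil10L/\{(1/p-1/q)\log L\}\rceil$. Then $C_0A/(sj^{1/p})\le L^{-(1/p-1/q)/2}$.

In both cases the error is at most $2n^{-5}$. Now apply (i). The scale contributes a factor $n^{-4d}$, which is absorbed because $k_n\to\infty$. $\square$

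Balls this small in $L_1$ can take the place of Kullback–Leibler neighbourhoods.

**Lemma A.4.** *Let $f_1$ be a positive density with $f_0\le2f_1$, and let $\mathcal B:=\{\|f-f_1\|_1\le n^{-3}\}$. For $n\ge2$, with $P_0^n$-probability at least $1-4/n$,*
$$\int\prod_{i=1}^n\frac f{f_1}(X_i)\,d\Pi\ge\Pi(\mathcal B)/8.$$

*Proof.* For $f\in\mathcal B$, Markov's inequality gives $P_0(f<(1-1/n)f_1)\le2n\|f-f_1\|_1\le2n^{-2}$. So the product is at least $(1-1/n)^n\ge1/4$, except with probability $2/n$. By Fubini's theorem and Markov's inequality, with probability at least $1-4/n$ this bound holds on a subset of $\mathcal B$ of prior mass at least $\Pi(\mathcal B)/2$. $\square$

The next lemma is the small ball estimate behind both lower bounds. Recall that $\|P\|$ is the sum of the moduli of the coefficients of $P$.

**Lemma A.5.** *Let $\alpha$ be any finite nonzero measure, $m\ge1$ and $\tau,\delta,\lambda>0$. Let $E$ be a measurable set of distributions such that, for all $F,F'\in E$:*

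*(a) $|\hat F(j\tau)-\hat F'(j\tau)|\le\delta$ for $1\le j\le m$;*

*(b) $\int|P(e^{\mathrm i\tau\theta})|^2dF+\delta\|P\|^2\ge\lambda$ for every monic $P$ of degree between $1$ and $m$.*

*Then $\mathcal D_\alpha(E)\le(Cm^3\delta/\lambda)^m$, where $C$ depends only on $|\alpha|$.*

*Proof.* Fix $F'\in E$, and put $e_j(\theta):=e^{\mathrm ij\tau\theta}-\hat F'(j\tau)$ and $\Sigma(F):=(\int e_j\bar e_l\,dF)_{1\le j,l\le m}$.

The ratio of the $k$th to the $(k-1)$th leading principal minor of $\Sigma+\delta\,\mathrm{Id}$ equals
$$\min_{y\in\mathbb C^k,\ y_k=1}\Big\{\int\Big|\sum_{j\le k}y_je_j\Big|^2dF+\delta\sum_{j\le k}|y_j|^2\Big\}.$$
Here $\sum_jy_je_j=P(e^{\mathrm i\tau\theta})$ for a monic $P$ with $\|P\|^2\le4m\sum_j|y_j|^2$. By (b), for $F\in E$,
$$\Big(\frac\lambda{4m}\Big)^m\le\det(\Sigma+\delta\,\mathrm{Id})=\sum_{J\subset\{1,\dots,m\}}\delta^{m-|J|}\det\Sigma_J,\tag{A.1}$$
where $\Sigma_J$ is the principal submatrix indexed by $J$.

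Fix $J$ of size $k\ge1$, and let $B:=(e_j(\theta_l))_{j\in J,\,l\le k}$. Andréief's identity states that $\det\Sigma_J=\frac1{k!}\int|\det B|^2dF^{\otimes k}$. By conjugacy of the Dirichlet process,
$$\int_E\det\Sigma_J\,d\mathcal D_\alpha=\frac1{k!}\,\mathbb E\Big[|\det B|^2\,\mathcal D_{\alpha+\sum_l\delta_{\theta_l}}(E)\Big],\tag{A.2}$$
where $\theta_1,\dots,\theta_k$ have their marginal (Pólya urn) law.

Under the updated process, $F$ has the law of $(\tilde F+\sum_lu_l\delta_{\theta_l})/(1+\sum_lu_l)$. Here $\tilde F\sim\mathcal D_\alpha$ is independent of $u\in\mathbb R_+^k$, which has density
$$\frac{\Gamma(|\alpha|+k)}{\Gamma(|\alpha|)}\Big(1+\sum_lu_l\Big)^{-|\alpha|-k}.$$
Condition on $\tilde F$, and consider the region $2^i\le1+\sum_lu_l<2^{i+1}$, $i\ge0$. By (a), $F\in E$ implies there that $|Bu+y|_2\le\sqrt k\,\delta2^{i+1}$, where $y:=(\int e_j\,d\tilde F)_{j\in J}$.

Concavity of $\log\det$ gives $\det\operatorname{Re}(B^*B)\ge|\det B|^2$. Hence, if $\det B\ne0$, the real vectors $u$ satisfying this constraint have volume at most $(4\sqrt k\,\delta2^i)^k/|\det B|$. Summing over $i$,
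$$\mathcal D_{\alpha+\sum_l\delta_{\theta_l}}(E)\le\frac{\{4\sqrt k\,(|\alpha|+k)\delta\}^k}{(1-2^{-|\alpha|})\,|\det B|}.$$
Since $|\det B|\le2^kk!$, the quantity (A.2) is at most $(Cm^{3/2}\delta)^k$. Integrating (A.1) over $E$ now gives
$$\Big(\frac\lambda{4m}\Big)^m\mathcal D_\alpha(E)\le\{(1+Cm^{3/2})\delta\}^m.\qquad\square$$

The last lemma is a standard consequence of the Poisson–Jensen formula.

**Lemma A.6.** *There is an absolute constant $C_*\ge1$ with the following property. Let $x_0\in\mathbb R$, and let $S$ be entire, with $S(x_0)\ne0$ and $|S|\le1$ on $|z-x_0|\le2R$. Then*
$$\frac1R\int_{x_0-R}^{x_0+R}\log\frac1{|S(x)|}\,dx\le C_*\log\frac1{|S(x_0)|}.$$

*Proof.* We may take $x_0=0$ and $R=1$. In the disc $|z|<2$ we have $\log(1/|S|)=u+\sum_\zeta g(\cdot,\zeta)$. Here $u\ge0$ is harmonic, $\zeta$ runs over the zeros of $S$ in the disc, and $g(z,\zeta)=\log|(4-\bar\zeta z)/(2(z-\zeta))|\ge0$. It suffices to prove the inequality for each term.

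For $|x|\le1$, Harnack's inequality gives $u(x)\le3u(0)$, and $g(x,\zeta)\le5g(0,\zeta)$ if $|\zeta|\ge3/2$. If $|\zeta|<3/2$, then $g(0,\zeta)\ge\log(4/3)$, while $g(x,\zeta)\le\log(3/|x-\zeta|)$ has a uniformly bounded integral over $[-1,1]$. $\square$
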